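# A short proof of the Anjos–Neto spectral bounds for graph partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anjos and Neto bounded the total edge weight that a partition of a graph into parts of prescribed sizes can keep inside its parts. Their bound depends on a real parameter $r\neq 1$, on all the eigenvalues of the weighted adjacency matrix, and on distances to subspaces spanned by its eigenvectors. We give a shorter proof, valid for all real weights, all part sizes and every $r\ne1$. It consists of one matrix identity and the expansion of one square. The same identity shows that the bound is convex and piecewise linear in $1/(r-1)$ and that, for partitions into two parts, it is minimized at $r=-1$.

*Keywords:* graph partitioning, spectral bounds, orthogonal projections

## 1. Introduction

Consider a simple undirected graph $G=(V,E)$ on the nodes $1,\dots,n$, in which each edge $uv$ carries a real weight $w_{uv}$ of either sign. Fix $k<n$ and positive integers $m_1,\dots,m_k$ with sum $n$. For $A\subseteq V$, write $w[A]$ for the total weight of the edges contained in $A$. The graph partitioning problem with prescribed sizes asks for

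$$
Z^*=\max\Big\{\sum_{i=1}^k w[V_i]\;:\;(V_1,\dots,V_k)\text{ is a partition of }V,\ |V_i|=m_i\text{ for all }i\Big\}.
$$

We use the following notation. We put $[q]=\{1,\dots,q\}$ and write $\mathbf 1$ for the all-ones vector of $\mathbb R^n$. The weighted adjacency matrix $W$ has $W_{uv}=w_{uv}$ for $uv\in E$ and zeros elsewhere. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$, and $\nu_1,\dots,\nu_n$ is any fixed orthonormal basis with $W\nu_j=\lambda_j\nu_j$.

Eigenvalue bounds on $Z^*$ go back to Donath and Hoffman [7]. Rendl and Wolkowicz [9] developed them further, starting from the quadratic formulation of the problem in the incidence vectors of the parts. Bounds that combine the entire spectrum with distances to spans of eigenvectors are due to Ben-Ameur and Neto [4, 5], who treated the maximum cut problem. For the maximum $k$-cut problem, Nikiforov proved the following result, which we recall for its method.

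**Proposition 1.1.** [8] *If all edge weights equal $1$ and $k\ge2$, then every $k$-partite subgraph of $G$ has at most $\frac{k-1}{k}\big(|E|-\frac{n\lambda_n}{2}\big)$ edges.*

Nikiforov attaches to each part a test vector equal to $1-k$ on that part and to $1$ elsewhere, and adds the $k$ resulting Rayleigh inequalities. Alencar, de Lima and Nikiforov [1] apply the same method to general symmetric matrices. Anjos and Neto extended the distance bounds to the maximum $k$-cut problem [2] and, using test vectors with an arbitrary $r\neq1$ in place of $1-k$, to prescribed part sizes [3]. The main theorem of [3] is Theorem 2.1 below.

The proof in [3], the only earlier one we know, has three stages:

1. The quadratic form of $W$ at each test vector is split into four sums over blocks of the partition. Each of these is then summed over the $k$ vectors, as in [1, 8].
2. Each test vector is written in the eigenbasis, and its norm is computed in order to eliminate the first coordinate.
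3. The other coordinates are eliminated by substituting $n-1$ inequalities one after another.

We keep the test vectors but work with the matrix $\lambda_1I-W$. Since the incidence vectors of the parts add up to $\mathbf 1$, expanding one square replaces both the block count and the norm computation. Moreover, $\lambda_1I-W$ is a nonnegative combination of the projections that measure the distances, so neither coordinates nor an iteration are needed. This decomposition is standard. It is summation by parts in matrix form, called the layer cake representation by Carlen and Lieb [6, Section 3]. We verify it below, and we use no outside result other than the spectral theorem.

Section 2 contains the proof. Section 3 applies the decomposition to a question raised in [3] about the choice of $r$, and Section 4 concludes.

## 2. Spectral bounds from nested projections

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. For a real number $r\ne1$ and $i\in[k]$, let $B_i$ consist of the vectors with $m_i$ entries equal to $r$ and $n-m_i$ entries equal to $1$. Following [3], put

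$$
d_{i,l}=\min\{\|z-y\|: z\in B_i,\ y\in\operatorname{lin}(\nu_1,\dots,\nu_l)\},\qquad l\in[n-1],
$$

where $\operatorname{lin}$ denotes the linear span.

**Theorem 2.1.** [3] *For every real $r\neq1$,*

$$
Z^*\le\frac1{2(r-1)^2}\Bigg[\lambda_1n(k+r^2-1)-2w[V](2r+k-2)+\sum_{l\in[n-1]}(\lambda_{l+1}-\lambda_l)\sum_{i\in[k]}d_{i,l}^2\Bigg].\tag{1}
$$

*Proof.* Let $Q_l$ be the orthogonal projection onto $\operatorname{lin}(\nu_{l+1},\dots,\nu_n)$, so that $\langle z,Q_lz\rangle$ is the squared distance from $z$ to $\operatorname{lin}(\nu_1,\dots,\nu_l)$. Then

$$
M:=\lambda_1I-W=\sum_{l\in[n-1]}(\lambda_l-\lambda_{l+1})\,Q_l,\tag{2}
$$

because both sides multiply each $\nu_j$ by $\lambda_1-\lambda_j=\sum_{l<j}(\lambda_l-\lambda_{l+1})$.

Let $x_1,\dots,x_k$ be the incidence vectors of the parts of an optimal partition, and let $y_i=\mathbf 1+(r-1)x_i\in B_i$. Then

$$
\begin{aligned}
\sum_{l}(\lambda_l-\lambda_{l+1})\sum_{i}d_{i,l}^2
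&\le\sum_{i}\langle y_i,My_i\rangle\\
&=\big(k+2(r-1)\big)\langle\mathbf 1,M\mathbf 1\rangle+(r-1)^2\sum_{i}\langle x_i,Mx_i\rangle\\
&=(2r+k-2)\big(\lambda_1n-2w[V]\big)+(r-1)^2\big(\lambda_1n-2Z^*\big).
\end{aligned}
$$

The first line uses (2), whose coefficients are nonnegative, and $d_{i,l}^2\le\langle y_i,Q_ly_i\rangle$. The second uses $\sum_ix_i=\mathbf 1$. The third uses $\langle x,Mx\rangle=\lambda_1|A|-2w[A]$ for the incidence vector $x$ of a set $A$. As $(2r+k-2)+(r-1)^2=k+r^2-1$, solving for $Z^*$ gives (1). $\square$

**Remark.** Only one inequality was used. Hence (1) is an equality if and only if the vectors $y_i$ of an optimal partition attain the distances $d_{i,l}$ for all $i$ and all $l$ with $\lambda_l>\lambda_{l+1}$.

**Remark.** The proof also covers the diagonal perturbations of [3, Section 4]. Replace $W$ by $W+U$, with $U$ diagonal of trace zero, and take the eigenvalues, eigenvectors and distances of the new matrix. The formula for $\langle x,Mx\rangle$ gains the term $-\sum_{v\in A}U_{vv}$. This term vanishes for $A=V$ and sums to zero over the parts of a partition, so the displayed computation is unchanged.

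## 3. On choosing the parameter $r$

Write $\mathrm{ub}(r)$ for the right-hand side of (1). Anjos and Neto ask which $r$ minimizes it [3, Section 2]. In their experiments with $k=2$, the best of the values tested was always $r=-1$ [3, Sections 5.2 and 5.4]. Identity (2) explains this observation. The two results below also hold, with the same proofs, after any fixed diagonal perturbation of trace zero.

**Proposition 3.1.** *There is a convex piecewise linear function $f:\mathbb R\to\mathbb R$ such that $\mathrm{ub}(r)=f\big(\frac1{r-1}\big)$ for every $r\ne1$.*

*Proof.* Let $X_i$ be the set of vectors in $\{0,1\}^n$ with exactly $m_i$ ones. For $t\in\mathbb R$, define $f(t)$ by

$$
2f(t)=\lambda_1n+(2t+kt^2)\langle\mathbf 1,M\mathbf 1\rangle-\sum_{l}(\lambda_l-\lambda_{l+1})\sum_{i}\min_{x\in X_i}\|Q_l(x+t\mathbf 1)\|^2.\tag{3}
$$

Suppose that $t=1/(r-1)$. Then $B_i=\{(r-1)(x+t\mathbf 1):x\in X_i\}$, so the minimum in (3) equals $d_{i,l}^2/(r-1)^2$. We also have

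$$
2t+kt^2=\frac{2r+k-2}{(r-1)^2},\qquad \langle\mathbf 1,M\mathbf 1\rangle=\lambda_1n-2w[V].
$$

Substituting these values in (3) gives $f(t)=\mathrm{ub}(r)$.

Now let $t$ be arbitrary, and expand

$$
\|Q_l(x+t\mathbf 1)\|^2=\langle x+2t\mathbf 1,Q_lx\rangle+t^2\langle\mathbf 1,Q_l\mathbf 1\rangle .
$$

By (2), the last terms contribute $-kt^2\langle\mathbf 1,M\mathbf 1\rangle$ to (3). The terms in $t^2$ therefore cancel, leaving

$$
2f(t)=\lambda_1n+2t\langle\mathbf 1,M\mathbf 1\rangle-\sum_{l}(\lambda_l-\lambda_{l+1})\sum_{i}\min_{x\in X_i}\langle x+2t\mathbf 1,Q_lx\rangle .
$$

Each minimum is taken over finitely many affine functions of $t$, so it is concave and piecewise linear. Since $\lambda_l\ge\lambda_{l+1}$, the function $f$ is convex and piecewise linear. $\square$

In particular, every local minimizer of $\mathrm{ub}$ on $\mathbb R\setminus\{1\}$ is a global one. For two parts, a symmetry locates a minimizer.

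**Corollary 3.2.** *If $k=2$, then $\mathrm{ub}(-1)\le\mathrm{ub}(r)$ for every $r\neq1$, whatever the weights and the sizes $m_1,m_2$.*

*Proof.* The map $x\mapsto\mathbf 1-x$ exchanges $X_1$ and $X_2$, and

$$
(\mathbf 1-x)+(-1-t)\mathbf 1=-(x+t\mathbf 1).
$$

Thus, for each $l$, replacing $t$ by $-1-t$ exchanges the two minima in (3). It also leaves $2t+2t^2$ unchanged, so $f(-1-t)=f(t)$. By convexity,

$$
f(-\tfrac12)\le\tfrac12\big(f(t)+f(-1-t)\big)=f(t)
$$

for all $t$. The value $t=-\frac12$ corresponds to $r=-1$. $\square$

## 4. Conclusion

The Anjos–Neto bound follows from evaluating the decomposition (2) at the shifted incidence vectors of an optimal partition. The same decomposition makes the choice of $r$ a convex problem in the variable $1/(r-1)$, and shows that $r=-1$ is optimal when $k=2$. For $k\ge3$ we have no formula for a best value. The computations for $k=4$ in [3, Table 1] show that $r=1-k$ is not always optimal.
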